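# Finite-State Local Game Dynamics with Linearly Many Moves Cannot Beat Constant-Round Algorithms on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roman domination and related network problems are often attacked by designing a potential game and letting the players improve until they reach a Nash equilibrium (NE). Such play makes $O(n)$ moves on $n$ vertices, but it may last long enough for information to cross the whole network. We characterize the best solution quality this approach can achieve on a random $d$-regular graph, for each fixed $d\ge3$ and each locally defined cost. Firstly, we consider any finite-state local dynamics, run synchronously or in sweeps. With high probability, its first $O(n)$ moves never improve on the best constant-round algorithms by $\varepsilon n$, however many rounds those moves take. Secondly, this remains true with $e^{\beta n}$ restarts and with an all-knowing planner controlling $\beta n$ players, for a small constant $\beta>0$. Thirdly, we construct a local potential game, with enlarged finite strategy sets, in which every NE matches the constant-round value to within $\varepsilon n$. Together these results characterize the optimal price of anarchy of local potential games for Roman domination on these graphs. Finally, for vertex cover and large $d$, such dynamics leave at most about half as many vertices outside the cover as an optimal solution does.

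## I. Introduction

The *minimum Roman domination* (MinRD) problem takes its name from a puzzle about stationing legions [1]. A province without a legion is safe only if a neighboring province has two, so that one can be sent and one can stay. On a graph, one assigns 0, 1 or 2 units to each vertex under this rule and minimizes the total [2]. The same model describes the placement of servers or sensors with backups.

In a large network, the vertices should find such an assignment by themselves, and game theory offers a general recipe. In [3], Chen, Tang, Zhang and Chen introduce the *Roman domination game* (RDG). They show that it has an exact potential and that its equilibria are minimal solutions in a strong sense. Their asynchronous and synchronous algorithms, GAA and GSA, reach an NE within $O(n)$ rounds. In experiments on random graphs they obtain better solutions by restarting and by allowing contracts between neighbors.

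The recipe has been applied to other problems as well. In [4] it is used for multi-domination, and in [5] for vertex cover. In [6], covering games with payments between neighbors are shown to match classical approximation ratios. In [7], a suitably designed potential lets local search match the greedy ratio for set cover. These works raise a common question: how much can be gained from better utilities, wider views, contracts and restarts?

A natural benchmark is a *local algorithm*, which stops after a constant number of rounds. In [8], local algorithms are shown to be suboptimal for independent sets in random regular graphs of large degree, and in [9] they are shown to be half-optimal. In [10] and [11], related barriers are proved for low-degree polynomials, Langevin dynamics over bounded time, and online algorithms. In [12], coordination with a bounded radius of communication is shown to be inefficient on non-amenable graphs. The closest earlier result is in [13], where the performance of a class of local deletion algorithms is transferred from random regular graphs to graphs of large girth.

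These results do not cover a general game played to the end. One move can start a chain of responses that changes a constant fraction of the network. The outcome then need not be local, or stable under small changes of the input. Our main contributions, all for random $d$-regular graphs with $d\ge 3$ fixed and for locally defined costs, are as follows.

- We prove that finite-state local dynamics with $O(n)$ moves are no better than local algorithms, up to $\varepsilon n$ (Theorem 1). The number of rounds is unrestricted, and no potential is required.
- We show that every local potential game has an equilibrium no better than this value, even if groups of bounded size may deviate to raise the potential (Theorem 2). The bound also applies to the outputs of GAA and GSA.
- We construct local potential games whose equilibria all attain this value up to $\varepsilon n$ (Theorem 3).

The main step is to show that a run of any duration with $O(n)$ moves can be replayed in constantly many rounds from a small amount of advice. It is inspired by Hennie's theorem that linear-time one-tape Turing machines recognize only regular languages [14], and by the division of a computation into time blocks in [15]. We then remove the advice. This uses the counting argument behind Bowen's $f$-invariant [16] and the entropy inequalities of [17], together with rejection sampling of the kind used to compress protocols [18]. Theorem 3 adapts the method of conditional expectations, as used for distributed algorithms in [19].

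Section II sets up the model. Section III proves the main theorem. Section IV applies it to game design and shows why its assumptions are needed. Section V concludes the paper.

## II. Modelling Game Dynamics on Random Networks

### A. Preliminaries

Fix $d\ge3$. Let $G$ be a uniformly random simple $d$-regular graph on $n$ vertices, with $dn$ even. "With high probability" (whp) means with probability tending to 1 as $n\to\infty$. Each vertex $v$ has an independent uniform *label* $\xi_v\in[0,1]$, which supplies its identifier and all its random choices. All rules below are measurable, invariant under isomorphism, and independent of $n$.

**Table I. Main notation**

| Notation | Meaning |
|---|---|
| $T_d$ | The infinite $d$-regular tree |
| $B_r(v)$ | The ball of radius $r$ rooted at $v$ |
| $C=(c_v)$ | A profile of outputs from a fixed finite set |
| $\kappa(C)$ | The cost of $C$ |
| $\ell$ | The best cost per vertex of local algorithms |
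| $H$, $\mathrm{KL}$ | Entropy and relative entropy, in natural logarithms |

**Definition 1 (Local cost).** A local cost is a sum $\kappa(C)=\sum_v\kappa_v(C)$. Each $\kappa_v(C)$ is a nonnegative integer determined by $B_\rho(v)$ and the outputs in it, for a fixed $\rho$.

The *Roman cost* has outputs in $\{0,1,2\}$ and $\kappa_v=c_v$, except that $\kappa_v=1$ if $c_v=0$ and no neighbor has output 2. A profile without such exceptions is a *Roman dominating function* (RDF), and its cost is its weight. Any profile becomes an RDF of the same cost when the exceptional vertices switch to 1. Hence the minimum cost is the Roman domination number $\gamma_R(G)$.

**Definition 2 (Local algorithm and decoder).** A local algorithm computes the output of $v$ from the labelled ball $B_t(v)$, for a fixed $t$. Let $\ell=\ell(d,\kappa)$ be the infimum of $\mathbb E\kappa_v$ on $T_d$ over all local algorithms. A *decoder* is a local algorithm that also reads, at each vertex of the ball, a binary string of bounded length called its *advice*.

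The following standard facts are proved in the appendix.

**Lemma 1.** *For every $\eta\in(0,1)$ there is $\delta(\eta)>0$ such that whp every set of $s\le\delta(\eta)n$ vertices spans at most $(1+\eta)s$ edges. For every fixed $t$, whp all but at most $\ln n$ balls of radius $t$ are trees.*

Each proof uses finitely many values of $\eta$ and $t$. Call $G$ *tame* if it satisfies Lemma 1 for those values.

### B. Local Dynamics and Local Potential Games

**Definition 3 (Local dynamics).** Fix a radius $r\ge1$ and a finite set of states, each of which determines an output.

- The initial state of $v$ is a function of the labelled ball $B_r(v)$.
- Player $v$ has a *phase* $\theta_v\in[0,1)$, which is a function of $\xi_v$. It is called at the times $j+\theta_v$, $j=0,1,\dots$. The interval $[j,j+1)$ is a *round*.
- The *view* of $v$ consists of the labelled ball $B_r(v)$, the current states in it, and the number of moves $v$ has made. The view determines whether $v$ is *enabled*.
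- If $v$ is enabled when called, it *moves* to a state determined by its view, possibly the same state. Players called at the same instant act simultaneously.

The choice $\theta_v=0$ gives synchronous play, and $\theta_v=\xi_v$ gives sweeps in the order of identifiers. Since a player knows its move count, it can extract a fresh random number from its label at every move.

We also allow a *planner*, who knows the graph and all labels. The planner selects some players and sets their states at will throughout the run.

**Definition 4 (Reachable profile).** A profile is $(M,\beta)$-*reachable* if some planner controlling at most $\beta n$ players can make it appear at the end of a round, with the other players having made at most $Mn$ moves in total.

**Observation 1.** *Suppose $B_r(v)$ contains no controlled player and $v$ moves at time $\tau\ge1$. Then some player of $B_r(v)$ moves during $[\tau-1,\tau)$.*

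Otherwise $v$ would have the same view at time $\tau$ as at time $\tau-1$, when it did not move.

**Definition 5 (Local potential game).** The players share a finite strategy set, and each strategy determines an output. The game has an exact potential $\pi=\sum_v\pi_v$, meaning that a unilateral deviation changes the deviator's utility and $\pi$ by the same amount. The terms $\pi_v$ take values in a fixed finite set and are determined by labelled balls of fixed radius and the strategies in them. A *$k$-equilibrium* is a strategy profile in which no joint change by at most $k$ players raises $\pi$.

Thus a 1-equilibrium is an NE. The RDG of [3] is a local potential game with
$$\pi(C)=-\lambda_1\sum_v c_v^2-\lambda_2\sum_v(2-c_v)m_v(C).$$
Here $\lambda_1,\lambda_2$ are positive constants, and $m_v(C)$ indicates that no vertex of $B_1(v)$ plays 2.

## III. Theoretical Analysis

We first show that a small amount of advice does not help a local algorithm on $G$. We then show that a small amount of advice suffices to reproduce any reachable profile.

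### A. Removing Advice

Number the edges at each vertex by *ports* $1,\dots,d$ in uniformly random order, and orient each edge by a fair coin. The *sign* of a port says whether its edge points outwards. Give each vertex an independent uniform *seed* from a finite set $\Lambda$, and an arbitrary advice symbol from another finite set.

A *protocol* has a fixed number $T$ of steps. In odd steps one symbol from a finite alphabet crosses each edge along its orientation. In even steps one symbol crosses in the opposite direction. What a vertex sends is a fixed function of its seed, signs, advice and previously received symbols.

The *transcript* $h$ of a port is its sign followed by the symbols that crossed its edge. Write $\bar h$ for the same transcript with the opposite sign. The *record* of a vertex consists of its seed, its advice and its $d$ transcripts.

For an execution on $G$, let $\mu$, $\alpha$ and $q$ be the empirical distributions of the $n$ records, the $n$ advice symbols and the $dn$ transcripts. We use the same letters for the distributions of initial segments. Let $b(h)$ be the product, over the *received* symbols of $h$, of their conditional $q$-probabilities given the preceding part of $h$. Since $q(h)=q(\bar h)$, the chain rule gives
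$$q(h)=\tfrac12\,b(h)\,b(\bar h).\tag{1}$$

Define a *model vertex* as follows. It draws its seed and signs uniformly and its advice from $\alpha$, and it follows the protocol. On each port it receives symbols drawn independently from $q$, conditioned on that port's transcript so far. After a transcript of probability zero, any fixed distribution is used. Let $\nu$ be the law of its record. A record $z$ with $\mu(z)>0$, advice $a$ and transcripts $h_1,\dots,h_d$ has
$$\nu(z)=\frac{\alpha(a)}{|\Lambda|\,2^d}\prod_{i=1}^d b(h_i)>0.\tag{2}$$

**Lemma 2.** *Fix a protocol and $\zeta>0$. With probability at least $1-e^{-\zeta n+O(\log n)}$, every assignment of advice satisfies $\mathrm{KL}(\mu\|\nu)\le H(\alpha)+\zeta$.*

*Proof.* Generate the graph by a uniform pairing of the $dn$ ports. The result is simple with probability bounded away from zero [20], so it suffices to work in this model. Put $m=dn/2$. There are $|\Lambda|^n(2m)!/m!$ equally likely choices of seeds and oriented pairing.

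Fix a possible $\mu$, which determines $\alpha$, $q$ and $\nu$. At most $e^{nH(\mu)}$ assignments of records to vertices have distribution $\mu$. Each of them fixes all seeds and signs. A compatible pairing must match the ports with transcript $h$ to those with transcript $\bar h$. If $q_+$ is $q$ conditioned on the outward sign, the number of such pairings is
$$\prod_h\big(mq_+(h)\big)!=m!\,e^{-mH(q_+)+O(\log n)}.$$
By (1), $H(q_+)=-2\,\mathbb E_q\ln b$. Also $m!^2/(2m)!=2^{-dn}e^{O(\log n)}$. Hence the probability that some advice produces $\mu$ is at most
$$\exp\Big(n\big[H(\mu)-\ln|\Lambda|-d\ln2+d\,\mathbb E_q\ln b\big]+O(\log n)\Big).$$
By (2), the expression in square brackets equals $H(\alpha)-\mathrm{KL}(\mu\|\nu)$. There are polynomially many possible $\mu$, and a union bound completes the proof. ∎

The error in the next lemma does not depend on $T$, which will be essential.

**Lemma 3.** *Let $\mu$ arise from an execution. There is a randomized $T$-step procedure on $T_d$, using no advice, in which each vertex either survives or fails, with the following properties.*

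1. *A surviving vertex has followed the protocol throughout, with an advice symbol that it drew itself.*
2. *A vertex survives with record $z$ with probability at most $\mu(z)$.*
3. *A vertex fails with probability at most $2\,(2\,\mathrm{KL}(\mu\|\nu))^{1/4}$.*

*Proof.* Consider first the model vertex. Let $z_s$ be its record after step $s$. The ratio $L_s=\mu(z_s)/\nu(z_s)$ is a martingale under $\nu$. The vertex draws a uniform $U\in[0,1]$, and is *alive* after step $s$ if $U<\min(L_0,\dots,L_s)$. It survives if it is alive after step $T$. Then
$$\Pr(z_s,\ \text{alive after step }s)\le\mu(z_s).\tag{3}$$
For $x>0$, Doob's and Pinsker's inequalities bound the probability of failure by
$$x+\Pr\big(\max_s|L_s-1|\ge x\big)\le x+\sqrt{2\,\mathrm{KL}(\mu\|\nu)}\,/x.$$
Optimizing over $x$ gives the bound in property 3.

Next we specify what a failed vertex sends. Let $h$ be a transcript of $s$ steps with $q(h)>0$, after which it is this port's turn to send. Give a uniformly chosen port of the model vertex the sign of $h$, and feed it the received symbols of $h$. Let $g(h,y)$ be the probability that it sends the other symbols of $h$, is alive after step $s$, and then sends $y$. By (3) and (1),
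$$\tfrac12b(h)\,g(h,y)\le q(hy)=\tfrac12b(h)\,b(\overline{hy}).$$
Therefore the numbers
$$b(\overline{hy})-g(h,y)\tag{4}$$
are nonnegative.

On $T_d$, ports and orientations are drawn locally at random. Each vertex draws its seed, advice and $U$ as the model vertex does, and follows the protocol while alive. Once it has failed, it sends $y$ on a port with transcript $h$ with probability proportional to (4). Where this is undefined, it sends a fixed symbol.

A *branch* is the component of a vertex $w$ after one edge at $w$ is removed. We claim the following for each $h$ with $q(h)>0$. If the port of $w$ on that edge has the sign of $h$ and is fed the received symbols of $h$, then the branch sends the other symbols of $h$ with probability $b(\bar h)$.

We use induction on the length of $h$. Appending a received symbol changes neither quantity. Suppose that $h$ has $s$ steps and $w$ sends next. If $w$ is alive after step $s$, all its transcripts have positive $q$-probability. The other $d-1$ branches at $w$ are independent, and by induction they produce these transcripts with the same probabilities as for the model vertex. So the probability of producing $h$ and then sending $y$ while alive is $g(h,y)$. The probability of producing $h$ and having failed is
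$$b(\bar h)-\sum_y g(h,y)=\sum_y\big(b(\overline{hy})-g(h,y)\big).$$
By the choice (4), the total probability of producing $hy$ is $b(\overline{hy})$. This proves the claim.

Apply the claim to all $d$ branches around a vertex. Its probability of surviving with any given record is then exactly that of the model vertex. Properties 2 and 3 follow, and property 1 holds by construction. ∎

**Lemma 4.** *For every $\varepsilon>0$ there is $\sigma>0$, depending only on $d$, $\kappa$ and $\varepsilon$, such that the following holds for every decoder. The probability that $G$ is tame and some advice of total length at most $\sigma n$ gives an output of cost below $(\ell-\varepsilon)n$ is $e^{-\Omega(n)}$.*

*Proof.* Let $\zeta>0$ be small. Constants in $O(\cdot)$ depend only on $d$ and $\kappa$. A random binary string of mean length at most $\sigma$ has entropy at most $(1+\sigma)\ln(1+\sigma)-\sigma\ln\sigma+\sigma\ln2$. Choose $\sigma$ so that this is at most $\zeta$.

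Let the decoder have radius $t$. Truncate the labels to $j$ binary digits, and replace the output by its most likely value given the truncated labels and the advice. A ball has finitely many advice patterns. So, for large $j$, the two rules agree on a tree ball for all patterns simultaneously with probability at least $1-\zeta$. By the bounded differences inequality, with probability $1-e^{-\Omega(n)}$ at most $2\zeta n$ tree balls are exceptions.

Use the truncated labels as seeds in the following protocol. Each vertex gathers its depth-$t$ neighborhood, unfolded as a tree, and computes its output. The outputs are then forwarded to distance $\rho$, and each vertex computes its cost. This computed cost is a bounded function $f$ of its record. On a tame graph, the original decoder has cost at least $(\mathbb E_\mu f-O(\zeta)-o(1))n$.

By Lemma 2 we may assume that $\mathrm{KL}(\mu\|\nu)\le2\zeta$ for every admissible advice. For each such $\mu$, the procedure of Lemma 3 is a local algorithm on $T_d$, in which failed vertices give a fixed output. If all of $B_\rho(v)$ survives, the computed cost of $v$ is its true cost. Hence
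$$\ell\le\mathbb E_\mu f+O(\zeta^{1/4}).$$
Taking $\zeta$ small enough proves the lemma. ∎

### B. Replaying a Run

**Lemma 5.** *Fix a local dynamics and $M,\sigma>0$. There are $\beta>0$ and finitely many decoders with the following property. If $G$ is tame, then with probability $1-e^{-\Omega(n)}$ over the labels, every $(M,\beta)$-reachable profile agrees at all but $\sigma n$ vertices with the output of one of these decoders on advice of total length at most $\sigma n$.*

*Proof.* Let $D$ be the size of a ball of radius $r$ in $T_d$, and let $\gamma>0$ be small. Constants in $O(\cdot)$ depend only on $d$, $M$ and the dynamics. The decoder will track the states and move counts of all but a few vertices.

**Step 1: Hot vertices.** Put $R_1=1$ and $I=\lceil M/\gamma\rceil$. For $i\le I$ and $R=R_i$, define
$$\eta=\frac\gamma R,\quad \delta=\delta(\eta),\quad J=\Big\lceil\frac{2MD}\delta\Big\rceil+1,\quad K=\Big\lceil\frac{R+J}\gamma\Big\rceil,\quad R_{i+1}=\Big\lceil\frac{JK}\gamma\Big\rceil .$$
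Let $\beta=1/R_{I+1}$.

Call a vertex *late* if it ends a sequence of $L$ vertices with strictly increasing phases and consecutive distances at most $r$. This has probability at most $D^L/L!$. Choose $L$ so that this is at most $\beta/2$. By bounded differences, with probability $1-e^{-\Omega(n)}$ there are at most $\beta n$ late vertices. The rest of the proof is deterministic.

Consider a run leading to an $(M,\beta)$-reachable profile. For some $i\le I$, the players whose move counts lie in $(R_i,R_{i+1}]$ make at most $\gamma n$ moves together. Fix this $i$ and its parameters, and write $R'=R_{i+1}$.

Call a vertex *hot* if it is controlled, is late, or moves more than $R'$ times. Call it *cold* otherwise. There are $O(n/R')$ hot vertices, and
$$\text{any set }W\text{ of cold vertices makes at most }R|W|+\gamma n\text{ moves.}\tag{5}$$

**Step 2: Dividing time.** Divide the rounds greedily into intervals, each of which is a single round or contains at most $\delta n/D$ moves. Two consecutive intervals contain more than $\delta n/D$ moves, so there are at most $J$ intervals.

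If an interval has at most $K$ rounds, call all of them *direct*. Otherwise, select the round with the fewest moves among its first $K$. The earlier rounds of the interval are direct. The remainder, starting with the selected round, is a *stretch*. There are at most $JK$ direct rounds, and the first rounds of all stretches contain at most $Mn/K$ moves.

Each cold vertex with a hot vertex in its $r$-ball receives, as advice, its behavior in every direct round. This takes $O(JKn/R')=O(\gamma n)$ bits. Every other cold vertex can compute its behavior in a direct round once the vertices of smaller phase in its ball have done so. It is not late, so this recursion has depth less than $L$. Thus direct rounds can be replayed locally.

**Step 3: Cutting a stretch into pieces.** Fix a stretch. Let $X$ be the set of cold vertices that move in it, and let $Y=\bigcup_{x\in X}B_r(x)$. Then $|Y|\le\delta n$, and the sum of $|Y|$ over all stretches is $O(n)$.

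A vertex of $Y$ is *reached* at the first instant of the stretch at which a cold vertex in its $r$-ball moves. A *source* is a vertex of $X$ that is reached only at the instant of its own first move. By Observation 1, a source moves in the first round of the stretch or has a hot vertex in its $r$-ball.

For any other $y\in Y$, take a nearest cold vertex that moves when $y$ is reached. The *parent* of $y$ is the next vertex on a shortest path to it. The parent is reached earlier than $y$, or is reached at the same instant and is closer to the cold movers. Hence the parent edges form a spanning forest of $G[Y]$ rooted at the sources.

Choose a residue modulo $K$ such that at most $|Y|/K$ vertices have a depth with that residue. These vertices and the sources are the *leaders*. Every vertex of $Y$ has a leader among its ancestors, itself included, within $K$ steps. Over all stretches, the number of leaders is
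$$O(n/K+Jn/R')=O(n/K).\tag{6}$$

*Mark* the following vertices of $Y$:

- the leaders;
- the vertices with a hot vertex in their $r$-ball;
- the endpoints of the edges of $G[Y]$ outside the forest.

By tameness, the number of these edges is at most $\eta|Y|$ plus the number of sources. Close the marked set under lowest common ancestors within each tree, which at most doubles it. Over all stretches, the number of marks is $O(n/K+\eta n)=O(\gamma n/R)$.

A *piece* is a single marked vertex, or a component of the forest after the marked vertices are removed. Its *top* is its vertex of least depth. A vertex of $Y$ is *special* if its distance in $G[Y]$ from the marked set is at most $r$, and *ordinary* otherwise. Over all stretches there are $O(\gamma n/R)$ pieces and special vertices. By (5),
$$\text{cold special vertices make }O(\gamma n)\text{ moves in total.}\tag{7}$$

**Claim 1.** *Each piece $Q$ has $O(1)$ special vertices, including its top. If $u\in Q$ is ordinary, then $B_r(u)$ has no hot vertex, and every vertex of $B_r(u)$ that moves during the stretch belongs to $Q$. If in addition $u\in X$, then $B_r(u)\subseteq Q$.*

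This is clear for a marked piece. An unmarked piece meets no edge of $G[Y]$ outside the forest. It has one edge to a marked parent. It has at most one edge to a marked child, because two such children would have their lowest common ancestor in the piece. Every special vertex of $Q$ is within distance $r$ of one of these edges, which proves the first assertion.

Now let $u$ be ordinary. It is unmarked, so its ball has no hot vertex. Every path in $G[Y]$ of length at most $r$ from $u$ avoids the marks and therefore stays in $Q$. If $x\in X\cap B_r(u)$, a shortest path from $u$ to $x$ lies in $B_r(x)\subseteq Y$, so $x\in Q$. If $u\in X$, then $B_r(u)\subseteq Y$, so $B_r(u)\subseteq Q$. This proves the claim.

**Step 4: Replaying one piece.** An *event* of $Q$ is an instant of the stretch at which a cold vertex of $Q$ moves. Number the events consecutively. Their actual times will not be recorded. The *script* of $Q$ contains the following data.

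1. The number of events.
2. For each special vertex other than the top, the number of events up to and including the instant when it is reached, and its position relative to its parent. These vertices are listed in the order in which they are reached, parents first.
3. For each special vertex, which vertices of its $r$-ball belong to $Q$.
4. For each cold special vertex, the events at which it moves and its new states.

**Claim 2.** *The set $Q$, and the final states and move counts of its cold vertices, can be computed from the top of $Q$, its script, the labelled graph near $Q$, and the states and move counts of nearby cold vertices at the start of the stretch.*

Maintain a set of *known* vertices, initially just the top. After each event, add the vertices of $Q$ that lie in the $r$-balls of its movers. For an ordinary mover this is the whole ball, by Claim 1. For a special mover it is given by item 3. By Claim 1, an ordinary vertex becomes known exactly when it is reached.

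Before each event, and once more at the end, use item 2 to identify the special vertices reached so far. The parent of such a vertex is reached no later and is therefore already known. Its position can thus be given by two ranks in label order: that of the parent among the known vertices, and its own among the parent's neighbors.

It remains to determine the movers at the next event. Each of them is known, since it was reached earlier or is a source and hence the top. Special movers are given by item 4. By Claim 1, the view of an ordinary vertex changes only at events of $Q$. So we can compute which known ordinary vertices are enabled.

If the event has a special mover, its phase is that mover's phase. This is always the case for the first event, because an ordinary vertex is not a source. Otherwise the event is the next call of an enabled known ordinary vertex. Its phase is the first of their phases to occur, cyclically, strictly after the previous event. In both cases the ordinary movers are exactly the enabled known ordinary vertices of that phase, and their views give their new states. This proves the claim.

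**Step 5: The length of the advice.** Append to each script the positions of the tops of the at most $d$ pieces directly below it, omitting those that are leaders. Each leader stores the number of its stretch. It also stores, in depth-first order, the scripts of all pieces whose nearest leader ancestor it is.

By Claim 2, a leader can replay these pieces and report the results to their vertices. All of them lie within distance $K$, and each cold vertex moves at most $R'$ times. So this computation has bounded radius, and the advice at each vertex has bounded length.

Let $w_Q$ be $|Q|$ plus the number of moves by cold vertices of $Q$ in the stretch. Let $b_Q$ count those moves that are made by special vertices. In item 4, record the gaps between consecutive events of each special vertex. Since $Q$ has $O(1)$ special vertices, its script is then a list of $O(1+b_Q)$ nonnegative integers with sum $O(w_Q)$.

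By (7) and the bound on the number of pieces, all scripts together contain $O(\gamma n)$ integers, and their sum is $O(n)$. Write each integer $x$ in a self-delimiting code of $O(\log(2+x))$ bits. By concavity, the total length is $O(\gamma\log(1/\gamma)\,n)$. By (6), the stretch numbers add $O((n/K)\log J)=O(\gamma n)$ bits.

The decoder replays at most $JK$ direct rounds and $J$ stretches in order, and gives a fixed output when its advice is malformed. It is specified by $i$ and by the order of direct rounds and stretches, so there are finitely many decoders. Its output is correct outside the $O(n/R')=O(\gamma n)$ hot vertices. Taking $\gamma$ small enough proves the lemma. ∎

### C. The Limit of Linearly Many Moves

**Theorem 1.** *Fix $d\ge3$, a local cost $\kappa$, a local dynamics, and $M,\varepsilon>0$. There is $\beta>0$ such that whp every $(M,\beta)$-reachable profile $C$ on the random $d$-regular graph satisfies*
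$$\kappa(C)\ge(\ell-\varepsilon)n.$$
*This holds simultaneously for any family of at most $e^{\beta n}$ labellings, provided each consists of independent uniform labels and is independent of $G$. The labellings may depend on one another.*

*Proof.* Take $\sigma$ from Lemma 4 for the error $\varepsilon/2$. Decrease it so that changing $\sigma n$ outputs changes the cost by at most $\varepsilon n/2$. Apply Lemma 5 with this $\sigma$, and then Lemma 4 to each resulting decoder. This order is legitimate because $\sigma$ does not depend on the decoder.

For one labelling, the probability that $G$ is tame and some reachable profile violates the bound is at most $e^{-cn}$, for some $c>0$ and all large $n$. Decrease $\beta$ below $c$ and take a union bound over the labellings. Finally, $G$ is tame whp by Lemma 1. ∎

The constant $\ell$ cannot be increased, since a local algorithm is a local dynamics that makes no moves.

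## IV. Game Design and Analysis

### A. Game-Based Algorithms

Call a local dynamics on the strategies of a game *improving* if, at every instant, the potential rises by at least a fixed positive constant times the number of moves made.

**Theorem 2.** *Fix $d\ge3$, a local cost, a local potential game and $\varepsilon>0$.*

1. *Every improving local dynamics stops after $O(n)$ moves. Whp its final cost is at least $(\ell-\varepsilon)n$, even if the best of $e^{\beta n}$ restarts is taken, for some $\beta>0$.*
2. *For every fixed $k$, whp the game has a $k$-equilibrium of cost at least $(\ell-\varepsilon)n$.*

*Proof.* The potential has range $O(n)$, so part 1 follows from Theorem 1.

For part 2, let $r\ge1$ be the radius of the terms $\pi_v$. A change by at most $k$ players affects boundedly many terms, each with finitely many values. Hence positive gains are bounded below by a constant. Gains add over groups at distance greater than $2r$ from each other. So if any improving change by at most $k$ players exists, there is one inside a ball of radius $2rk$.

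Call $v$ a proposer if $B_{2rk}(v)$ contains such a change. In each round, a proposer with the least label among the proposers within distance $4rk+2r$ has one such change carried out, with ties broken by labels. Simultaneous changes affect disjoint terms of $\pi$, and each player can determine its part from a bounded ball. This is an improving local dynamics, and it stops only at a $k$-equilibrium. Part 1 now applies. ∎

GAA and GSA of [3] are improving local dynamics for the RDG, whether started from the all-zero profile or from independent random strategies. GAA has radius 2 and $\theta_v=\xi_v$. GSA has radius 4 and $\theta_v=0$, and its simultaneous movers have disjoint closed neighborhoods. The law of $G$ is invariant under renumbering, so ordering the vertices by labels is equivalent to ordering them by index.

The enhanced algorithm of [3] selects contracts by a global scan, so it is outside Definition 3. Theorem 2 covers contracts that raise the potential and are scheduled locally.

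### B. An Optimal Game

**Theorem 3.** *For every $d\ge3$, local cost and $\varepsilon>0$, there is a local potential game that uses no labels and in which whp every NE has cost at most $(\ell+\varepsilon)n$. For the Roman cost, the game can be chosen so that the output of every NE is an RDF.*

*Proof.* Truncating labels as in Lemma 4, choose a local algorithm with seeds in a finite set $\Lambda$ and expected cost at most $\ell+\varepsilon/2$ per vertex of $T_d$. For the Roman cost, end it with the repair step described after Definition 1. Let the cost at a vertex depend only on the seeds within distance $t$. Let $N$ be the size of a ball of radius $2t$ in $T_d$.

A strategy consists of a color in $\{1,\dots,N\}$, a seed and an output. Define three quantities.

- $A$ is the number of ordered pairs of distinct players with the same color at distance at most $2t$.
- $E_j$, for $0\le j\le N$, is the expected total cost of the algorithm when the seeds of all players with color greater than $j$ are redrawn uniformly.
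- $Z$ is the number of players whose output differs from the algorithm's output on the chosen seeds.

Each of $A$, $|\Lambda|^NE_j$ and $Z$ is a sum of bounded integer local terms. Put
$$\pi=-W^{N+1}A-\sum_{j=1}^NW^{N+1-j}|\Lambda|^NE_j-Z.$$
The utility of a player is the sum of the local terms of $\pi$ that its strategy can affect. For a large constant $W$, each player minimizes $(A,E_1,\dots,E_N,Z)$ lexicographically.

At an NE, $A=0$, because a player in conflict has a free color. Also $Z=0$, because a player can correct its output without affecting anything else. The seed of a player of color $j$ does not affect $A,E_1,\dots,E_{j-1}$, so it minimizes $E_j$. Players of color $j$ affect disjoint terms of $E_j$. Hence redrawing all their seeds cannot lower it, which gives $E_j\le E_{j-1}$. On a tame graph,
$$\kappa(C)=E_N\le E_0\le(\ell+\varepsilon/2)n+o(n).\qquad∎$$

Let $\ell_R$ be the value of $\ell$ for the Roman cost. Let $\mathrm{PoA}_k$ be the largest Roman cost of a $k$-equilibrium divided by $\gamma_R(G)$. Every $k$-equilibrium is an NE, and $\gamma_R(G)\ge2n/(d+1)$. Theorems 2 and 3 therefore give the following.

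**Corollary 1.** *Fix $d\ge3$, $k\ge1$ and $\varepsilon>0$. On the random $d$-regular graph, every local potential game for MinRD satisfies whp*
$$\mathrm{PoA}_k\ge\frac{\ell_R\,n}{\gamma_R(G)}-\varepsilon.$$
*Some local potential game satisfies $\mathrm{PoA}_k\le\ell_Rn/\gamma_R(G)+\varepsilon$ whp. In particular, the optimal value does not depend on $k$.*

### C. Vertex Cover and the Role of the Assumptions

For vertex cover, take outputs in $\{0,1\}$. Let $\kappa_v=0$ if $c_v=0$ and all neighbors have output 1, and let $\kappa_v=1$ otherwise. The vertices of cost zero form an independent set, and the cost of a cover is its size.

We use two published facts, valid for every $\varepsilon>0$ and all sufficiently large $d$. An independent set produced by a local algorithm on $T_d$ has density at most $(1+\varepsilon)\ln d/d$ [9]. Whp $G$ has an independent set of size at least $(2-\varepsilon)n\ln d/d$ [21]. Theorem 1 now gives an explicit gap.

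**Corollary 2.** *For every $\varepsilon>0$ there is $d_0$ such that the following holds for each $d\ge d_0$, each local dynamics and each $M$. Whp every vertex cover present at the end of a round within the first $Mn$ moves omits at most $(1+\varepsilon)n\ln d/d$ vertices. A minimum cover omits at least $(2-\varepsilon)n\ln d/d$.*

The same problem, with $d$ large, shows that four assumptions of Theorem 1 cannot simply be dropped.

1. *The random graph cannot be replaced by an arbitrary graph of large girth.* In a connected bipartite regular graph, let one controlled player choose 0. Let each undecided player take the value opposite to that of a decided neighbor. This gives a minimum cover after $n-1$ moves.
2. *The state set must be restricted.* With unbounded states, one controlled player can launch a token that collects the graph by depth-first search and then distributes an optimum. This takes $O(n)$ moves.
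3. *The planner cannot choose the order of all moves.* Start with every vertex in the cover, and let a player leave when all its neighbors are in. A suitable order gives a minimum cover.
4. *The number of moves must be restricted.* Players who redraw their outputs in every round eventually produce an optimum.

## V. Conclusion

We have compared game-based optimization with constant-round computation on random regular graphs of fixed degree. For every local cost, three values coincide: the best cost of local algorithms, the best cost reached by finite-state local dynamics with linearly many moves, and the best guarantee a local potential game can give for all its equilibria. For MinRD, the best performance of any such game is therefore governed by the single constant $\ell_R$.

We have not evaluated $\ell_R$ or compared it with $\gamma_R(G)/n$. Our proof also uses bounded degrees, so it does not cover the Erdős–Rényi and Barabási–Albert graphs tested in [3]. Extending Theorem 1 to those models, and finding how many moves are needed to improve on $\ell$, are natural next problems.

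## Appendix: Proof of Lemma 1

Work in the pairing model used for Lemma 2. Suppose a set of $s\le n/4$ vertices spans more than $(1+\eta)s$ edges. Then some $\lceil(1+\eta)s\rceil$ of its ports lie on distinct edges and are paired inside the set. There are at most $2^{ds}$ choices of these ports. When their partners are exposed one at a time, each lies in the set with conditional probability at most $2s/n$. The expected number of such sets of size at most $\delta n$ is therefore at most
$$\sum_{1\le s\le\delta n}\Big(\frac{en}s\Big)^s2^{ds}\Big(\frac{2s}n\Big)^{(1+\eta)s}\le\sum_{1\le s\le\delta n}\Big(e\,2^{d+2}(s/n)^\eta\Big)^s .$$
Choose $\delta\le1/4$ with $e\,2^{d+2}\delta^\eta\le1/2$. The term with index $s$ is then at most $2^{-s}$ and tends to zero for fixed $s$. So the sum tends to zero.

For the second assertion, the expected number of cycles of length at most $2t+1$ is bounded [20]. Every ball of radius $t$ that is not a tree contains such a cycle, and each cycle lies in boundedly many balls. Markov's inequality completes the proof. ∎
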